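# Vaidya's method for logistic regression and other log-concave likelihoods: how large must the batch be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantee for Vaidya's method with minibatches requires a batch size that is quadratic in $1/\varepsilon$ and in the scale of the problem. Yet a batch of 128 suffices in the logistic regression experiment that accompanies this guarantee. We determine the required batch size when the loss is a convex negative log-likelihood and the data follow the model. For logistic regression in dimension $n$, squared Hellinger error $\varepsilon$ is reached in $\widetilde O(n)$ rounds with batch size $O(1/\varepsilon)$, whatever the distribution of the features. Excess risk $\varepsilon$ is reached with batch size $O((1+B)/\varepsilon)$, where $B$ bounds the margins. Both sizes are optimal up to logarithms. They follow from a theorem that also allows adversarial features. A variant of Vaidya's method that chooses its own batch sizes has cumulative squared Hellinger error $\widetilde O(n)$, stores $O(n^2)$ numbers, and depends on the scale only through logarithms.

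## 1. Introduction

We study the estimation of $n$ parameters from a stream of observations by a cutting plane method. Gladin, Gasnikov and Ermakova [1] showed that Vaidya's method [2], run on averaged stochastic subgradients, solves a convex stochastic problem to accuracy $\varepsilon$ in $\widetilde O(n)$ iterations with batch size
$$
r=\widetilde O\left(\sigma^2R^2/\varepsilon^2\right).
$$
Here $\sigma$ is the noise level, $R$ is the radius of the feasible set, and $\widetilde O$ hides polylogarithmic factors in all parameters. The recent analysis in [4, Appendix G.2] uses the same batch size. For isotropic noise it can be divided by $n$ [5], but it remains quadratic in $\sigma R/\varepsilon$.

The experiment in [1] behaves much better than this estimate suggests. It fits a logistic regression with 55 weights on a ball whose radius only has to be large enough, and the method converges with $r=128$. We therefore ask: *what batch size does Vaidya's method need when the loss is a negative log-likelihood, and must it grow with the scale of the problem?*

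For logistic regression, let the features have norm at most $X$, let the weights lie in a ball of radius $R$, and put $B=RX$. When $B$ is large, the known one-pass methods pay for it. The single-pass method of [6] needs a number of observations that depends on the condition number. The fast rates of [7], and the one-pass estimators developed for correctly specified logistic bandits [8, 9], depend polynomially on $B$. Logarithmic dependence is known for methods that keep all past data [10, 11]. For $T$ rounds of online prediction the comparison is as follows.

| Method | Cumulative excess log-loss | Memory | Labels |
|---|---|---|---|
| Foster et al. [10] | $O(n\log(BT))$ | all past data | arbitrary |
| Jézéquel, Gaillard, Rudi [12] | $O(nB\log(BT))$ | $O(n^2)$ | arbitrary |
| Corollary 2 below | $O\big(n\log(BT)\,\log T\,\log\frac{n\log(BT)}{\beta}\big)$ | $O(n^2)$ | drawn from the model |

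The last row bounds the sum of conditional expectations, with probability $1-\beta$. The features may be adversarial in all three rows. To our knowledge, ours is the first bound that is nearly linear in $n$ and polylogarithmic in $B$ for a method whose memory and work per observation do not grow with $T$. It needs the model to be correct, which [10, 12] do not. Some such assumption is necessary for fast rates if the method is to output a weight vector [13].

Our approach starts from two known facts. A cut has to be accurate only in the direction of the solution [5]. A likelihood ratio has a light lower tail without any moment assumption; see, for example, [14]. Together these show that Vaidya's shallow cut is safe as soon as the summed subgradient is large in the local norm. The main difficulty is to bound the error incurred while waiting for this to happen. We do so by adding a linear term to the volumetric barrier.

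Some of the ingredients have precedents. Sample sizes are chosen by sequential tests in probabilistic bisection [15]. Vaidya's method is combined with batches for robust online regression in [16]. The volumetric barrier serves as a regularizer for online portfolio selection in [17]. Our estimates for adding and deleting a constraint follow [2, 3], and we prove them in full because of the linear term.

## 2. Description of the result

Let $Q\subset\mathbb R^n$ be a convex compact set that contains a Euclidean ball of radius $\rho$ and lies in the ball of radius $R$ centered at the origin. We have a separation oracle for $Q$: given $w\notin Q$, it returns $G\ne0$ such that $\langle G,w-v\rangle\ge0$ for all $v\in Q$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural.

Observations $\xi_1,\xi_2,\dots$ are adapted to a filtration $(\mathcal F_t)$. At time $t$ there is a family of positive probability densities $p_t(\cdot\,;w)$, $w\in Q$, with respect to a measure $\nu_t$. The family and the measure are determined by $\mathcal F_{t-1}$. We make two assumptions.

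**(A1)** The function $\ell_t(w)=-\log p_t(\xi_t;w)$ is convex on $Q$. The method chooses an $\mathcal F_{t-1}$-measurable point $w_t\in Q$ and receives a subgradient $g_t\in\partial\ell_t(w_t)$.

**(A2)** There is $w_*\in Q$ such that, for every $t$, the conditional density of $\xi_t$ given $\mathcal F_{t-1}$ is $p_t(\cdot\,;w_*)$.

The method sees nothing except the vectors $g_t$. In particular, each observation is used at one point only. We assume no smoothness, no curvature and no moment bounds.

For a regression model there are two ways to read this setting.

- *Independent data.* Here $\xi_t=(x_t,y_t)$, and the unknown law of the features is absorbed into $\nu_t$.
- *Adversarial features.* Here $\xi_t=y_t$, and $x_t$ is any $\mathcal F_{t-1}$-measurable vector. It may depend on $w_t$ and on $w_*$.

Logistic, multinomial logistic, probit and Poisson regression all satisfy (A1).

**Definition 1.** The squared Hellinger distance between densities $p$ and $q$ is $h^2(p,q)=1-\int\sqrt{pq}\in[0,1]$. The *error at time $t$* is
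$$
h_t^2=h^2\big(p_t(\cdot\,;w_*),\,p_t(\cdot\,;w_t)\big).
$$

For $\beta\in(0,1)$ put
$$
S_T=\sum_{t\le T}\|g_t\|,\qquad 
L_T=\log\frac{3R(1+RS_T)}{\rho},\qquad 
K_T=C\,nL_T\log\frac{2nL_T}{\beta},
\tag{2.1}
$$
where $C$ is a sufficiently large absolute constant. We construct a method that, with probability at least $1-\beta$ and for all $T$ at once, makes $O(nL_T)$ iterations while reading $T$ observations and satisfies
$$
\sum_{t\le T}h_t^2\le K_T .
$$
For independent data this gives $\widetilde O(n)$ parallel rounds with batch size $O(1/\varepsilon)$. The consequences for logistic regression, and matching lower bounds, are in Section 5.

## 3. Vaidya's method with adaptive batches

Consider a nonempty open polyhedron $P=\{w: s_i(w)>0,\ 1\le i\le m\}$, where the slacks are $s_i(w)=\langle a_i,w\rangle-b_i$ and the vectors $a_i$ span $\mathbb R^n$. We do not require $P$ to be bounded. Write $\|u\|_M^2=u^\top Mu$ and define
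$$
H(w)=\sum_i\frac{a_ia_i^\top}{s_i(w)^2},\qquad 
V(w)=\frac12\log\det H(w),
$$
$$
\sigma_i(w)=\frac{\|a_i\|^2_{H(w)^{-1}}}{s_i(w)^2},\qquad 
W(w)=\sum_i\sigma_i(w)\frac{a_ia_i^\top}{s_i(w)^2}.
$$
The function $V$ is the volumetric barrier. We use two standard facts [2, 3]:
$$
\sum_i\sigma_i(w)=n,\qquad W(w)\preceq\nabla^2V(w)\preceq3W(w).
\tag{3.1}
$$
The second follows from the formula $\nabla^2V=A^\top(3\Sigma-2\,\Pi\circ\Pi)A$ and the inequalities $0\preceq\Pi\circ\Pi\preceq\Sigma$. Here $A$ has rows $a_i^\top/s_i$, $\Pi$ is the orthogonal projector onto its column space, $\Sigma=\operatorname{diag}(\sigma_i)$, and $\circ$ is the entrywise product.

Fix the constants
$$
\gamma=10^{-10},\qquad\tau=10^{-8}.
$$
The state of the method is a polyhedron $P$ together with an affine function $\Lambda$. Put
$$
\Psi=V+\Lambda,\qquad \mu(w)=\min\{\gamma,\sigma_1(w),\dots,\sigma_m(w)\}.
$$

**Definition 2.** A point $w\in P$ is a *center* if $\|\nabla\Psi(w)\|^2_{W(w)^{-1}}\le\mu(w)$. To *cut at $w$ with a vector $G\neq0$* means to add the constraint
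$$
s(v)=\langle G,w-v\rangle+\tau^{-1/2}\|G\|_{H(w)^{-1}}>0 .
\tag{3.2}
$$

The method starts from $P=(-2R,2R)^n$, $\Lambda=0$ and the center $w=0$. An iteration performs one of the following three steps and then computes a center of the new state.

1. If $\mu(w)<\gamma$, delete a constraint with the smallest $\sigma_i(w)$.
2. If $\mu(w)=\gamma$ and $w\notin Q$, cut at $w$ with the vector returned by the separation oracle.
3. If $\mu(w)=\gamma$ and $w\in Q$, open a batch. If it is the $j$-th batch, put
$$
\alpha_j=2\log\frac{j(j+1)}\beta,\qquad\lambda_j=\frac{\tau}{10\,\alpha_j}.
$$
Read observations with $w_t=w$ and sum their subgradients until the sum $G$ first satisfies
$$
\|G\|_{H(w)^{-1}}\ge2\sqrt\tau\,\alpha_j .
\tag{3.3}
$$
Then close the batch. Let $G^-$ be the sum without its last term. Add $\lambda_j\langle G^-,v-w\rangle$ to $\Lambda(v)$, and cut at $w$ with $G$.

**Remark 1.** With $\Lambda\equiv0$ and batches of fixed size, this is the method of [1] for a particular choice of constants and starting polyhedron. Rule (3.3) makes the cuts safe, but by itself it does not make the errors small. Before a batch closes, it bounds $\langle G,w-w_*\rangle$ only up to the factor $\|w-w_*\|_{H(w)}$, which may be of order $n$. The linear term removes this loss. The last subgradient is left out of the linear term because it may be arbitrarily large.

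In the next two lemmas $w$ is a center, and we write $\mu=\mu(w)$, $H=H(w)$, $W=W(w)$ and
$$
E=\{v:\|v-w\|_W\le\mu^{1/4}/10\}.
$$

**Lemma 1.** *We have $W\succeq\mu H$. For $v\in E$, every ratio $s_i(v)/s_i(w)$ lies in $[0.9,1.1]$, and*
$$
0.81\,H^{-1}\preceq H(v)^{-1}\preceq1.21\,H^{-1},
\tag{3.4}
$$
$$
\Psi(v)\ge\Psi(w)-\sqrt\mu\,\|v-w\|_W+\tfrac14\|v-w\|_W^2 .
\tag{3.5}
$$

*Proof.* The first claim holds because $\sigma_i(w)\ge\mu$ for all $i$.

Let $\kappa_i=\|a_i\|_{W^{-1}}^2/s_i(w)^2$. From $W\succeq\mu H$ we get $\kappa_i\le\sigma_i(w)/\mu$. From $W\succeq\sigma_i(w)a_ia_i^\top/s_i(w)^2$ we get $\kappa_i\le1/\sigma_i(w)$. Hence $\kappa_i\le\mu^{-1/2}$, and for $v\in E$
$$
|s_i(v)/s_i(w)-1|\le\mu^{-1/4}\|v-w\|_W\le0.1 .
$$
This gives (3.4). It also gives $W(v)\succeq(0.81/1.21^2)\,W\succeq W/2$ on $E$. Now (3.5) follows from (3.1), Taylor's formula and Definition 2. ∎

**Lemma 2.** *Let $\widetilde\Psi$ be the function obtained from $\Psi$ by one of the operations below. It attains its minimum on the resulting polyhedron, and the following bounds hold.*

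*(a) If $\mu<\gamma$ and a constraint with the smallest $\sigma_i(w)$ is deleted, then $\min\widetilde\Psi\ge\Psi(w)-2\gamma$.*

*(b) If $\mu=\gamma$ and $\langle e,v-w\rangle$ is added to $\Lambda(v)$, where $\|e\|_{H^{-1}}\le\gamma$, then $\min\widetilde\Psi\ge\Psi(w)-4\gamma$.*

*(c) If in case (b) we also cut at $w$ with any $G\ne0$, then $\min\widetilde\Psi\ge\Psi(w)+\tau/4$.*

*In cases (a) and (c), a new center can be computed in $O(mn^2)$ arithmetic operations.*

*Proof.* We first show that in each case
$$
\widetilde\Psi(w)\le\Psi(w)+c_2,\qquad
\widetilde\Psi(v)\ge\Psi(w)+c_1-\zeta\|v-w\|_W+\tfrac14\|v-w\|_W^2\quad(v\in E)
\tag{3.6}
$$
for suitable $\zeta,c_1,c_2$.

(a) Since $\sigma_i(w)=\mu<1$, the remaining normals still span $\mathbb R^n$. By the matrix determinant lemma, the deletion changes $V(v)$ by $\frac12\log(1-\sigma_i(v))$. On $E$ we have $\sigma_i(v)\le(1.21/0.81)\mu\le1.5\mu$. So (3.6) holds with $(\zeta,c_1,c_2)=(\sqrt\mu,-\mu,0)$.

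(b) We have $\|e\|_{W^{-1}}\le\|e\|_{H^{-1}}/\sqrt\gamma\le\sqrt\gamma$. So (3.6) holds with $(\zeta,c_1,c_2)=(2\sqrt\gamma,0,0)$.

(c) On $E$ the new slack satisfies
$$
|s(v)/s(w)-1|\le\sqrt\tau\,\|v-w\|_H\le\sqrt{\tau/\gamma}\,\|v-w\|_W\le0.1 .
$$
The cut increases $V(v)$ by $\frac12\log\big(1+\|G\|^2_{H(v)^{-1}}/s(v)^2\big)$. At $w$ this equals $\frac12\log(1+\tau)$. On $E$ it is at least $\frac12\log(1+0.81\tau/1.21)\ge0.33\tau$. So (3.6) holds with $(\zeta,c_1,c_2)=(2\sqrt\gamma,\,0.33\tau,\,\tau/2)$.

In all three cases $\zeta\le2\sqrt\mu$ and $\mu^{1/4}\le0.0032$. On the boundary of $E$, therefore,
$$
\tfrac14\|v-w\|_W^2-\zeta\|v-w\|_W\ge0.0018\sqrt\mu>c_2-c_1 ,
$$
and so $\widetilde\Psi(v)>\widetilde\Psi(w)$ there. By convexity, $\widetilde\Psi$ attains its global minimum at an interior point $\tilde w$ of $E$. By (3.6) this minimum is at least $\Psi(w)+c_1-\zeta^2$. Since $4\gamma=0.04\tau$, the three bounds follow.

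It remains to compute a center. Mark the new quantities with tildes.

- In case (a), $(1-\mu)H\preceq\widetilde H(w)\preceq H$. The deleted term of $W$ is at most $\mu^2H\preceq\mu W$.
- In case (c), $H\preceq\widetilde H(w)\preceq(1+\tau)H$. The new constraint has $\widetilde\sigma(w)=\tau/(1+\tau)$, and its term in $\widetilde W(w)$ is at most $\tau^2H\preceq(\tau^2/\gamma)W$.

In both cases all slacks vary by at most 10% on $E$. Hence, throughout $E$, we have $\widetilde\mu(v)\ge\mu/2$, and both $\widetilde W(v)$ and $\nabla^2\widetilde\Psi(v)$ lie between absolute constant multiples of $W$. Also, (3.6) gives $\|\tilde w-w\|_W=O(\sqrt\mu)$.

Projected gradient descent on $E$ in the norm $\|\cdot\|_W$ therefore converges linearly at an absolute rate. After $O(1)$ steps from $w$, the gradient is small enough for Definition 2. Each step costs $O(mn^2)$ operations. ∎

In step 3 the added linear term has $\|e\|_{H^{-1}}\le2\sqrt\tau\,\alpha_j\lambda_j=\tau^{3/2}/5\le\gamma$. In step 2 we take $e=0$. So Lemma 2 covers every iteration.

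A constraint is added only when all $\sigma_i(w)\ge\gamma$. By (3.1), the number of constraints always satisfies
$$
n\le m\le2n/\gamma .
\tag{3.7}
$$

## 4. Proof of the main result

The statistical assumptions enter only through the following lemma.

**Lemma 3.** *With probability at least $1-\beta$, the following holds for every batch $j$ and every initial segment $I$ of that batch. If $w$ is the point at which the batch is read, then*
$$
\Big\langle\sum_{t\in I}g_t,\;w-w_*\Big\rangle\ge2\sum_{t\in I}h_t^2-\alpha_j .
\tag{4.1}
$$

*Proof.* By convexity, $\langle g_t,w_t-w_*\rangle\ge\ell_t(w_t)-\ell_t(w_*)$. With (A2) this gives
$$
\mathbb E\Big[e^{-\frac12\langle g_t,w_t-w_*\rangle}\,\Big|\,\mathcal F_{t-1}\Big]
\le\int\sqrt{p_t(\cdot\,;w_t)\,p_t(\cdot\,;w_*)}\,d\nu_t=1-h_t^2 .
\tag{4.2}
$$
Whether observation $t$ belongs to batch $j$ is determined by $\mathcal F_{t-1}$. Since $(1-u)e^u\le1$, the running product of the factors
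$$
\exp\big(h_t^2-\tfrac12\langle g_t,w_t-w_*\rangle\big)
$$
over the observations of batch $j$ is a nonnegative supermartingale that starts at 1. By Ville's maximal inequality, it ever exceeds $j(j+1)/\beta$ with probability at most $\beta/(j(j+1))$. Taking logarithms and summing the probabilities over $j$ proves the lemma. ∎

We can now prove the main theorem.

**Theorem 1.** *Assume (A1) and (A2). With probability at least $1-\beta$, the method of Section 3 has the following properties for all $T$.*

1. *The polyhedron $P$, which has $O(n)$ constraints, always contains $w_*$.*
2. *At most $O(nL_T)$ iterations are made before observation $T+1$ is read.*
3. *The errors satisfy $\sum_{t\le T}h_t^2\le K_T$.*

*The method stores $O(n^2)$ real numbers. Apart from oracle calls, it uses $O(n^2)$ arithmetic operations per observation and $O(n^3)$ per iteration. It does not need to know $T$ or a bound on the subgradients.*

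*Proof.* The claims on memory and arithmetic follow from Lemma 2 and (3.7).

Work on the event of Lemma 3. Stop the method at any moment, either between iterations or inside an open batch, at which $T$ observations have been read. Let $J$ be the number of cuts made so far in steps 2 and 3.

For each batch $j$ opened so far, let $I_j$ be the set of its observations, excluding the closing one if the batch is closed. Put $D_j=\sum_{t\in I_j}h_t^2$. If a batch is open, then for the purpose of the analysis we add its linear term to $\Lambda$, with the current sum in place of $G^-$. Lemma 2(b) applies to this addition, because (3.3) does not yet hold.

*Step 1: a lower bound on $\min\Psi$.* Initially $H(0)=I/(2R^2)$, and the minimum of $\Psi$ is $\Phi_0=\frac n2\log\frac1{2R^2}$. By (3.7) there have been at most $J+n$ deletions. Lemma 2 gives
$$
\min\Psi\ge\Phi_0+\frac\tau4J-2\gamma(J+n)-4\gamma\ge\Phi_0+\frac\tau5J-n .
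\tag{4.3}
$$

*Step 2: an upper bound on $V$ near $w_*$.* Consider the cut that closed batch $j$. By (3.2), (3.3) and (4.1), its slack at $w_*$ is at least $2\alpha_j-\alpha_j>1$. The initial constraints and the separation cuts are positive on all of $Q$. This proves property 1.

Let $c$ be the center of a ball of radius $\rho$ contained in $Q$, and put
$$
\theta=\frac1{1+4RS_T},\qquad w^\circ=(1-\theta)w_*+\theta c .
$$
The ball of radius $\theta\rho$ around $w^\circ$ lies in $Q$, and
$$
S_T\|w^\circ-w_*\|\le2R\theta S_T\le\tfrac12 .
\tag{4.4}
$$
An initial constraint or a separation cut is positive on this ball, so it satisfies $\|a_i\|/s_i(w^\circ)\le1/(\theta\rho)$. A cut that closed a batch has $\|a_i\|\le S_T$, and $s_i(w^\circ)\ge1/2$ by (4.4). It therefore satisfies $\|a_i\|/s_i(w^\circ)\le2S_T\le1/(\theta\rho)$ as well.

Thus $w^\circ\in P$ and $\operatorname{tr}H(w^\circ)\le m/(\theta\rho)^2$. The inequality of arithmetic and geometric means, together with (3.7), gives
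$$
V(w^\circ)-\Phi_0\le n\log\frac{2R}{\sqrt\gamma\,\theta\rho}=O(nL_T).
\tag{4.5}
$$

*Step 3: an upper bound on $\Lambda$ near $w_*$.* At most $J+1$ batches have been opened, and $\lambda_j\alpha_j=\tau/10$. By (4.1),
$$
\Lambda(w_*)=-\sum_j\lambda_j\sum_{t\in I_j}\langle g_t,w_t-w_*\rangle\le\frac{\tau}{10}(J+1)-2\sum_j\lambda_jD_j .
\tag{4.6}
$$
Since $\lambda_j\le1$, we have $\|\nabla\Lambda\|\le S_T$. Then (4.4) gives $\Lambda(w^\circ)\le\Lambda(w_*)+1/2$.

*Step 4: comparison.* Substitute (4.3), (4.5) and (4.6) into the inequality $\min\Psi\le V(w^\circ)+\Lambda(w^\circ)$. We obtain
$$
\frac\tau{10}J+2\sum_j\lambda_jD_j=O(nL_T).
$$
Both terms on the left are nonnegative, so $J=O(nL_T)$. At most $2J+n$ iterations have been completed. As the stopping moment was arbitrary, property 2 follows.

Finally, $\lambda_j\ge\lambda_{J+1}$ for every opened batch, and each closing observation has error at most 1. Hence
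$$
\sum_{t\le T}h_t^2\le J+\sum_jD_j=O(nL_T\,\alpha_{J+1})=O\Big(nL_T\log\frac{2nL_T}\beta\Big).\qquad∎
$$

**Remark 2.** For independent data, a weaker conclusion holds for the unmodified method, with $\Lambda\equiv0$ and $N$ batches of fixed size $r$. Let $h^2(w)$ denote the error at $w$, and take $r\ge(1+2\log(N/\beta))/(2\varepsilon)$. By (4.2) and Markov's inequality, with probability at least $1-\beta$ every batch read at a point with $h^2(w)>\varepsilon$ has $\langle G,w-w_*\rangle\ge1$. Steps 1 and 2 above allow only $O(nL_T)$ cuts while this continues. So for $N$ of this order, the method of [1] visits a point with $h^2(w)\le\varepsilon$. This argument does not identify that point, does not control the other iterates, and does not apply to adversarial features.

**Remark 3.** The proof uses only inequality (4.2), with $\mathcal F_{t-1}$-measurable numbers $h_t^2\in[0,1]$. It therefore applies to any convex loss that satisfies the central condition $\mathbb E\,e^{-\kappa(\ell(w)-\ell(w_*))}\le1$ of [18]. One multiplies the subgradients by $\kappa$ and measures the error by $1-\mathbb E\,e^{-\kappa(\ell(w)-\ell(w_*))/2}$.

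## 5. Logistic regression

Let $y\in\{0,1\}$ and $p(1\mid x;w)=\phi(\langle w,x\rangle)$, where $\phi(z)=1/(1+e^{-z})$. Assume that $\|x\|\le X$, so that $\|g_t\|\le X$. Let $B$ bound $|\langle w,x\rangle|$ for $w\in Q$; one may always take $B=RX$. We use the inequality [19, Lemma 5]
$$
\operatorname{KL}(p\,\|\,q)\le\big(4+2\log\sup(p/q)\big)\,h^2(p,q).
\tag{5.1}
$$

First let the data be independent and identically distributed, with labels drawn from the model. Write $f(w)$ for the expected logistic loss. Then
$$
f(w)-f(w_*)=\mathbb E_x\operatorname{KL}\big(p(\cdot\mid x;w_*)\,\|\,p(\cdot\mid x;w)\big).
$$

To run the method in parallel, use $N$ rounds of fixed size $r$. In each round, compute $r$ independent subgradients at the current point. Feed them to step 3 one at a time, and discard the rest of the round if the batch closes. Let $T$ be the number of observations used, and put
$$
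\bar w=\frac1T\sum_{t\le T}w_t,\qquad \bar p(y\mid x)=\frac1T\sum_{t\le T}p(y\mid x;w_t).
$$
Let $K$ be the value of $K_T$ in (2.1) with $S_T$ replaced by $XNr$. It grows only polylogarithmically in $N$ and $r$, so the condition $N\ge K$ is met with $N=\widetilde O(n)$.

**Corollary 1.** *If $N\ge K$, then with probability at least $1-\beta$*
$$
\mathbb E_x\,h^2\big(p(\cdot\mid x;w_*),\bar p(\cdot\mid x)\big)\le\frac{2K}{Nr},\qquad 
f(\bar w)-f(w_*)\le\frac{(12+4B)K}{Nr}.
$$
*In particular, in $\widetilde O(n)$ rounds, batch size $\lceil2/\varepsilon\rceil$ gives squared Hellinger error $\varepsilon$. Batch size $\lceil(12+4B)/\varepsilon\rceil$ gives an $(\varepsilon,\beta)$-solution in the sense of [1].*

*Proof.* Whether an observation is used is decided before its value is inspected. So the used observations satisfy (A1) and (A2).

By Theorem 1, with $C$ large enough, at most $K/2\le N/2$ batches close. Hence $T\ge Nr/2$ and $\frac1T\sum_t h_t^2\le2K/(Nr)$. The first bound follows because $h^2$ is convex in its second argument.

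The likelihood ratios are at most $1+e^B$, so (5.1) gives $f(w_t)-f(w_*)\le(6+2B)h_t^2$. The second bound follows by convexity of $f$. ∎

The predictor $\bar p$ is a mixture of $\widetilde O(n)$ logistic models. For the excess risk, the estimate of [1] requires a batch of order $(RX/\varepsilon)^2$ in the worst case.

Now let the features be adversarial. Put $p_t^*=p(\cdot\mid x_t;w_*)$ and predict with
$$
q_t(y)=\Big(1-\frac1t\Big)p(y\mid x_t;w_t)+\frac1{2t}.
$$

**Corollary 2.** *With probability at least $1-\beta$, for all $T$,*
$$
\sum_{t\le T}\operatorname{KL}(p_t^*\,\|\,q_t)\le(4+2\log 2T)\,(K_T+1+\log T).
$$
*If $Q$ is a ball of radius $R$, then $L_T\le\log(3+3RXT)$ and the total arithmetic cost is $O(n^2T+n^4L_T)$.*

*Proof.* By convexity, $h^2(p_t^*,q_t)\le h_t^2+1/t$. Also $p_t^*/q_t\le2t$. Apply (5.1) and Theorem 1. ∎

The next theorem shows that little can be improved. Its lower bounds hold for arbitrary procedures with full access to the data. Part (a) is the usual binary search argument; compare [10].

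**Theorem 2.** *Let $n\ge3$, $B\ge48$ and $Q=[-B,B]^n$, and let the features satisfy $\|x\|_1\le1$. There is an absolute constant $c>0$ with the following properties.*

*(a) Let $T\ge n\log B$. For every forecaster that announces a law $q_t$ for $y_t$ after seeing $x_t$ and the past, there are $w_*\in Q$ and a sequence of features such that*
$$
\mathbb E\sum_{t\le T}h^2(p_t^*,q_t)\ge c\,n\log B .
$$

*(b) Let $T\ge n$. For every estimator based on $T$ independent observations, there is a correctly specified instance on which its expected squared Hellinger error is at least $cn/T$. If the estimator is a weight vector, there is such an instance on which its expected excess risk is at least $c\min\{1,nB/T\}$.*

*Proof.* In both parts we choose $w_*$ at random and bound the average error. Let $e_1,\dots,e_n$ be the coordinate vectors.

(a) Put $k=\lfloor\log_4(B/12)\rfloor\ge1$. For $i<n$ and $l\le k$, take independent uniform signs $\epsilon_{il}$. Let $\theta_{il}=\sum_{l'\le l}\epsilon_{il'}4^{-l'}$, with $\theta_{i0}=0$. Set $w_{*,i}=B\theta_{ik}$ for $i<n$, and $w_{*,n}=B$.

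For each $i<n$ in turn, present the features
$$
x=\tfrac12(e_i-\theta_{i,l-1}e_n),\qquad l=1,\dots,k .
$$
Use zero features in all remaining rounds. The margin in round $(i,l)$ has sign $\epsilon_{il}$ and modulus at least $B4^{-l}/3\ge4\cdot4^{k-l}$. So, for fixed $i$, all $k$ labels agree with these signs except with probability at most $\sum_{u\ge0}e^{-4\cdot4^u}<0.02$.

If the labels for coordinate $i$ were set equal to the signs, $\epsilon_{il}$ would be independent of everything the forecaster knows in round $(i,l)$. In the actual experiment, therefore, with probability at least $0.48$ the forecaster gives the more likely label a probability of at most $1/2$. That label has true probability at least $\phi(4)$, so the error in this case is at least $1/5$. Summing over the $(n-1)k$ rounds proves (a).

(b) Form $b=\lfloor n/3\rfloor$ disjoint triples of coordinates, and set any leftover coordinates of $w_*$ to zero. In each triple, independently, let one uniformly chosen coordinate of $w_*$ equal $-B$ and let the other two equal $B$.

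Each triple has three *rare* features and one *common* feature. The rare features are its coordinate vectors, each with probability $\pi=1/(6T)$. The common feature is their sum divided by $B$, with probability $(1-3b\pi)/b\ge1/(2b)$. The true margin of a common feature is always 1.

Fix a triple. With probability at least $1/2$, none of its rare features occurs in the sample. On this event the position of $-B$ is uniform and independent of the data. We bound the contribution of the triple on this event.

At the first rare feature, the true probability of the label 1 is $\phi(-B)$ with probability $1/3$ and $\phi(B)$ otherwise. These two laws are at squared Hellinger distance at least $1/2$. By the triangle inequality for $h$, any prediction has mean error at least $1/12$ there. Multiplying by $\pi/2$ and summing over the triples gives the bound $cn/T$.

Now let $u_1,u_2,u_3$ be the estimated weights in the triple. There are two cases.

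- If $u_1+u_2+u_3\le B/2$, the estimated margin of the common feature is at most $1/2$. This feature then contributes $\Omega(1/b)$ to the excess risk.
- If $u_1+u_2+u_3>B/2$, consider the rare feature whose true margin is $-B$. An estimated margin $u$ there has divergence at least $\phi(B)\log(1+e^u)-\log2\ge u/2-1$. Averaging over the position of $-B$ gives a contribution of at least $\pi(B/12-1)\ge\pi B/24$.

Each triple therefore contributes $\Omega(\min\{1/b,B/T\})$ in expectation. Summing over the triples completes the proof. ∎

By part (b), in the worst case no method with $\widetilde O(n)$ rounds can improve either batch size of Corollary 1 by more than logarithmic factors. The same part shows that the factor $B$ is the price of reporting a weight vector. By part (a), when $B\ge n$ and $n\log B\le T\le B^{O(1)}$, the bound of Theorem 1 is optimal up to the factor $\log(n\log B/\beta)$.

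## 6. Conclusion

When the loss is a convex negative log-likelihood and the model is correct, the batch size of Vaidya's method is governed by the statistical distance from the current model to the true one. The noise level and the radius of the feasible set affect the Hellinger guarantee only through logarithms. The method can also choose its batch sizes by itself, and in that form it tolerates adversarial features.

These results account for the form of the dependence on the parameters, but they do not predict the number 128. Our absolute constants are very large, as is usual in the theory of Vaidya's method, and we have run no experiments. Moreover, the data used in [1] need not satisfy (A2).

Two questions remain open. The factor $\log(nL_T/\beta)$ in Theorem 1 comes from requiring every cut to retain $w_*$, and we do not know whether it can be removed at the same computational cost. We also do not know whether polylogarithmic dependence on $B$ is possible for arbitrary labels with memory independent of $T$.
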